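# On the Equivalence of Sparsity and Jitter Tolerance: Optimal Boosting for Every Symmetric Relaxation of the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Shalev-Shwartz and Singer associated a relaxed margin with a convex penalty on the booster's distribution, and maximized all such margins in $O(\log(m)/\epsilon^2)$ rounds. We ask what each individual penalty costs. For every penalty that treats the examples symmetrically, we show that three numbers agree in the worst case over training sets. They are the number of calls to the weak learner, the number of hypotheses in the sparsest $\epsilon$-accurate ensemble, and the least $T$ for which adding an average of $T$ random signs to the margins costs at most $\epsilon$. The agreement is up to universal constant factors in the count, the accuracy and the weight of the penalty. It follows that the minimum of any family of uniformly smooth symmetric margins can be maximized in $O(1/\epsilon)$ rounds, although it is not smooth. It also follows that every ensemble can be pruned once so as to attain the optimal rate for all symmetric relaxations simultaneously.

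## 1 Introduction

A booster chooses distributions $\mathbf d$ over $m$ examples and combines the hypotheses that a weak learner returns. Shalev-Shwartz and Singer [SSS08] relaxed weak learnability by charging the booster a convex penalty $f(\mathbf d)$. By duality, each penalty defines a relaxed margin. Their algorithm maximizes this margin to accuracy $\epsilon$ in $O(\log(m)/\epsilon^2)$ rounds, which also bounds the size of the ensemble.

The penalty does not appear in this bound. Yet the mean margin is maximized by one hypothesis, while the hard margin needs a number that grows with $m$. How can the cost of a relaxation be read from $f$? And can a booster always find an ensemble about as small as the smallest one that exists?

We answer both questions for all penalties that are unchanged when the sample is reordered or replicated. The answer is a test that involves no hypotheses. Add an independent average of $T$ random signs, which we call *jitter*, to a distribution of margins, and see how far the relaxed margin can drop. Up to constants, this drop is the error of the best ensemble of size $T$, and it is also the error of the best booster after $T$ rounds (Thm. 5).

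The lower bound is short. The difficulty in the upper bound is that a relaxed margin may have kinks that jitter does not detect. Smoothing such a kink leads to a bound of order $1/\epsilon^2$ even when the true cost is $1/\epsilon$. We show that the relevant distributions split into a part of dimension $O(\sqrt T\log T)$ and a part of small entropy. We then give a cutting-plane method whose cost is the sum of the costs of the two parts. We count calls to the weak learner and make no claim about running time.

**Related Work** For the soft margin with weights capped at $1/k$, $O(\log(m/k)/\epsilon^2)$ rounds suffice [WGV08]. That algorithm and the one in [SSS08] are Frank–Wolfe methods on a smoothed objective [MHT22]. For the hard margin, lower bounds go back to [KY99], and [GLM19] found the optimal sparsity at each sample size. Smooth objectives admit $O(1/\epsilon)$ rounds [Zha03, Jag13]. For non-smooth objectives the worst-case rate is $1/\epsilon^2$ [Lan13]. The rate $1/\epsilon$ is obtained for maxima of smooth functions in [VDJF23], but with an oracle that solves a linearized min-max problem, which a weak learner does not do. These works treat one objective, or the worst member of a class. Our bounds match for each symmetric relaxation separately.

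Several of our ingredients have known ancestors. Up to sign, symmetric relaxed margins are the law-invariant members of the class of convex risk measures [FS02]. Comparing sparse combinations with random averages is Maurey's idea [Pis81]. Rates for $\ell_p$ norms appear in [DGDS97, MPVW17], and the latter uses random sign matrices for lower bounds. Our cutting-plane lemma builds on the center of gravity method [Lev65] and Grünbaum's inequality [Grü60]. Other combinations of cutting planes and first-order methods appear in [RN23, FG26]. Our weighted sum of entropies is modeled on the root-logarithmic regularizer of [NBC+21].

## 2 Notation and basic definitions

A training set is a matrix $A\in[-1,1]^{m\times n}$ whose columns are the margin vectors of the base hypotheses. We write $\mathbb S^m$ for the simplex, $\mathbb B_1^n$ for the unit $\ell_1$ ball, $\mathbf u$ for the uniform distribution, and $\mathbf u_U$ for the uniform distribution on $U\subseteq[m]$. Logarithms are natural.

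We regard $\theta\in\mathbb R^m$ as a random variable under $\mathbf u$, with mean $\mathbb E\theta$. Conversely, any random variable with finitely many values and rational probabilities is such a vector. The symbol $\xi_T$ denotes the average of $T$ independent random signs, independent of whatever it is added to. Thus $\theta+\xi_T$ is a vector of length $m2^T$.

**Definition 1 (symmetric relaxation)** *A symmetric relaxation is a function $f:\bigcup_m\mathbb S^m\to[0,\infty]$ that is closed and convex on each $\mathbb S^m$ and vanishes at $\mathbf u$. It must be unchanged by permuting the examples, and by splitting every example into the same number of equally weighted copies. Its relaxed margin is*
$$M(\theta)=M_f(\theta)=\min_{\mathbf d\in\mathbb S^m}\ \langle\mathbf d,\theta\rangle+f(\mathbf d).$$

Fenchel duality gives, for any $\mathbf a_1,\dots,\mathbf a_k\in\mathbb R^m$,
$$\max_{\theta\in\operatorname{conv}\{\mathbf a_j\}}M(\theta)=\min_{\mathbf d\in\mathbb S^m}\Big(f(\mathbf d)+\max_j\langle\mathbf d,\mathbf a_j\rangle\Big).\tag{1}$$
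In the terminology of [SSS08], $A$ is therefore $(\rho,f)$-weak-learnable with $\rho=\rho(A)=\max_{\mathbf w\in\mathbb B_1^n}M(A\mathbf w)$. The following standard facts are proved in the appendix.

**Lemma 2**

*(a) $M$ is concave and nondecreasing, $M(0)=0$, $M(\theta+c)=M(\theta)+c$ for constants $c$, and $M(\theta)$ depends only on the law of $\theta$.*

*(b) Averaging $\theta$ over the cells of a partition of the examples does not decrease $M$.*

*(c) Every real-valued function with the properties in (a) is the relaxed margin of a symmetric relaxation.*

A *weak learner* answers each $\mathbf d$ with $f(\mathbf d)<\infty$ by a column or negated column $\mathbf a$ of $A$ such that $\langle\mathbf d,\mathbf a\rangle+f(\mathbf d)\ge\rho(A)$. By Eq. (1), returning the best edge qualifies. A vector $\mathbf w\in\mathbb B_1^n$ is *$\epsilon$-accurate* if $M(A\mathbf w)\ge\rho(A)-\epsilon$.

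**Definition 3 (sparsity and rounds)** *$S(f,\epsilon)$ is the least $T\ge1$ such that every matrix, of any size, has an $\epsilon$-accurate $\mathbf w$ with at most $T$ non-zero entries. $R(f,\epsilon)$ is the least $T\ge1$ such that some booster, for every matrix and weak learner, finds an $\epsilon$-accurate combination of the answers to at most $T$ calls.*

**Definition 4 (jitter tolerance)** *$N_r(f,\epsilon)$ is the least $T\ge1$ such that every vector $\theta$ with entries in $[-r,r]$, of any length, satisfies*
$$M(\theta+r\xi_T)\ge M(\theta)-\epsilon.\tag{2}$$

Each of these numbers is $\infty$ if no $T$ qualifies. If Eq. (2) holds for $T$, it holds for all $T'\ge T$. This follows from Lemma 2(b), since the conditional mean of the average of the first $T$ signs, given $\xi_{T'}$, is $\xi_{T'}$. Throughout, $b=10^4$. We have not optimized constants.

## 3 Sparsity and jitter tolerance

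**Theorem 5** *There is a universal constant $C$ such that, for every symmetric relaxation $f$ and every $\epsilon>0$,*
$$N_{1/16}(f,\epsilon)\ \le\ S(f,\epsilon)\ \le\ R(f,\epsilon)\ \le\ C\,N_b(f,\epsilon).$$

The two ends differ only by a change of units. Since $M_{cf}(c\theta)=cM_f(\theta)$ for $c>0$, we have
$$N_b(f,\epsilon)=N_{1/16}\big(\tfrac{f}{16b},\tfrac{\epsilon}{16b}\big).\tag{3}$$
In particular, $R(f,\epsilon)\le C\,S\big(\tfrac f{16b},\tfrac\epsilon{16b}\big)$. The middle inequality of the theorem is immediate, and the last is proved in Sec. 5.

**Proof of the first inequality:** Let $T=S(f,\epsilon)<\infty$ and $\theta\in[-\frac1{16},\frac1{16}]^m$. Take one row for each pair $(i,\sigma)\in[m]\times\{\pm1\}^{2T}$, and take $2T$ columns. With $\bar\sigma$ the mean of $\sigma$, set
$$A_{(i,\sigma),j}=\tfrac12+\theta_i+\tfrac18(\sigma_j-\bar\sigma)\ \in[0,1].$$
The average of the columns is $\frac12+\theta$, so $\rho(A)\ge\frac12+M(\theta)$.

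Let $\mathbf w$ be $\epsilon$-accurate with at most $T$ non-zero entries, and let $s=\sum_jw_j\le1$. Choose $T$ indices outside its support, and let $\xi_T$ be the average of their signs. The conditional mean of $A\mathbf w$, given $i$ and these signs, is
$$s\big(\tfrac12+\theta_i-\tfrac1{16}\xi_T\big).$$
The expression in parentheses is positive. Lemma 2 and the symmetry of $\xi_T$ now give
$$\tfrac12+M(\theta)-\epsilon\le M(A\mathbf w)\le\tfrac12+M(\theta+\tfrac1{16}\xi_T),$$
which is Eq. (2). ■

**Penalties given on one sample size.** A closed convex permutation-invariant penalty $f_0$ on a single $\mathbb S^m$, with $f_0(\mathbf u)=0$, always extends to a symmetric relaxation. For $\theta$ of any length, let $q_k(\theta)$ be the mean of its quantile function on $(\frac{k-1}m,\frac km)$. Put
$$M(\theta)=\min_{\mathbf d\in\mathbb S^m:\ d_1\ge\dots\ge d_m}\ f_0(\mathbf d)+\sum_kd_kq_k(\theta).$$
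The partial sums $q_1+\dots+q_k$ are concave and superadditive. Hence Lemma 2(c) applies, and
$$M(\theta+b\xi_T)\ge M(\theta)+bq_1(\xi_T)\ge M(\theta)-b\sqrt{2\log(m)/T}.$$
So Thm. 5 contains the bound of [SSS08] for these penalties.

For this extension the lower bound needs only polynomially many rows. By uniform convergence for halfspaces in $\mathbb R^{2T}$, some $O(m^2T/\epsilon^2)$ rows of the matrix above preserve the distribution function of every $A\mathbf w$ to within $\epsilon/(2m)$. For $\mathbf w\in\mathbb B_1^{2T}$, they then preserve every $q_k(A\mathbf w)$, and hence $M(A\mathbf w)$, to within $\epsilon$. If $T<N_{1/16}(f,3\epsilon)$, then for a suitable $\theta$ these rows admit no $\epsilon$-accurate ensemble of size $T$.

## 4 The rates of some relaxations

### 4.1 A first computation: norm penalties

Let $1<p\le2$ and $1/p+1/q=1$. Consider $f(\mathbf d)=\lambda\big((\mathbb E(m\mathbf d)^q)^{1/q}-1\big)$. By Example 2 of [SSS08], its relaxed margin imposes a budget on the hinge losses:
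$$M(\theta)+\lambda=\max\{\gamma:\ g_\theta(\gamma)\le\lambda^p\},\qquad g_\theta(\gamma)=\mathbb E[\gamma-\theta]_+^p.$$

**Corollary 6** *If $0<\lambda\le1/64$ and $\epsilon\le\lambda^q$, then $S$ and $R$ are both $\Theta(\lambda^{-2}\epsilon^{-2/p})$, with universal constants.*

**Proof:** Let $\theta$ have entries in $[-b,b]$, and let $\gamma=M(\theta)+\lambda\in[-b+\lambda,b+\lambda]$. The convex function $g_\theta$ vanishes at $-b$, so
$$g_\theta(\gamma-\epsilon)\le\lambda^p\big(1-\epsilon/(2b+1)\big).$$
Since $[x+z]_+^p\le[x]_+^p+p[x]_+^{p-1}z+|z|^p$, adding $b\xi_T$ increases $g_\theta$ by at most $(b^2/T)^{p/2}$. Hence $N_b=O(\lambda^{-2}\epsilon^{-2/p})$.

For the lower bound, choose $t\in[\frac1{32},\frac1{16}]$ so that $\kappa=(\lambda/t)^p\le\frac12$ is rational. Let $\theta$ equal $-t$ with probability $\kappa$ and $0$ otherwise, so that $M(\theta)+\lambda=0$. Eq. (2) with $r=1/16$ and Jensen's inequality give
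$$\lambda^p\ge g_{\theta+\xi_T/16}(-\epsilon)\ge\lambda^p(1-64\epsilon)+\tfrac12\mathbb E[\xi_T/16-\epsilon]_+^p.$$
By Lemma 14 in the appendix, this forces $T^{-1/2}=O(\epsilon+\lambda\epsilon^{1/p})=O(\lambda\epsilon^{1/p})$. ■

### 4.2 Minima of relaxed margins

Taking a minimum destroys smoothness, but it preserves Eq. (2).

**Corollary 7** *Let $(f_k)$ be any family of symmetric relaxations, and let $c_k\ge0$ have infimum zero. Then $M=\inf_k(M_{f_k}+c_k)$ is the margin of a symmetric relaxation $f$, and*
$$N_b(f,\epsilon)\le\sup_kN_b(f_k,\epsilon).$$
*If every $f_k$ is $\beta$-strongly convex with respect to $\ell_1$, then $R(f,\epsilon)=O(1+1/(\beta\epsilon))$.*

**Proof:** The first claim follows from Lemma 2(c), and the second by taking infima in Eq. (2). The conjugate of a $\beta$-strongly convex function is $1/\beta$-smooth in the dual norm [SSS08, Lemma 18]. Thus
$$M_{f_k}(\theta+\mathbf v)+M_{f_k}(\theta-\mathbf v)\ge2M_{f_k}(\theta)-\|\mathbf v\|_\infty^2/\beta.$$
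If $\mathbf v$ is $b/T$ times an independent sign, the two terms on the left are equal. Adding $T$ such signs one at a time therefore costs at most $b^2/(2\beta T)$. ■

For example, take $M(\theta)=\min\{\mathbb E\theta,\ c-\log\mathbb Ee^{-\theta}\}$ with $c=\log\cosh\frac12$. Along $\theta=(t,-t)$ its slope jumps at $t=\frac12$. The gradient of any uniform $\epsilon$-approximation thus has Lipschitz constant $\Omega(1/\epsilon)$, and the smoothing analysis gives only $O(1/\epsilon^2)$ rounds, whatever regularizer is used. Corollary 7 gives $O(1/\epsilon)$, even for infinitely many pieces. Symmetry of the pieces is essential, because the hard margin is a minimum of linear functions.

Minima also produce every regular convergence curve no faster than $1/T$.

**Corollary 8** *Let $\Delta:\mathbb N\to(0,1]$ be nonincreasing, with $T\Delta(T)$ nondecreasing. There is a symmetric relaxation $f$ such that, for all $T$,*
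$$R(f,b^2\Delta(T))\le CT\qquad\text{and}\qquad S(f,\Delta(T)/1000)>T.$$

**Proof:** Let $M=\inf_{k\in\mathbb N}M_k$, where
$$M_k(\theta)=(1-\Delta(k))\,\mathbb E\theta-\frac{\Delta(k)}k\log\mathbb Ee^{-k\theta}.$$
Adding $r\xi_T$ lowers $M_k$ by exactly $\Delta(k)\frac Tk\log\cosh\frac{kr}T$. For $r=b$ this is at most $\Delta(k)\min\{b,kb^2/(2T)\}\le b^2\Delta(T)$. On the other hand,
$$M(\xi_T/16)\le M_T(\xi_T/16)=-\Delta(T)\log\cosh\tfrac1{16}<-\Delta(T)/1000.$$
Both claims follow from Thm. 5. ■

## 5 An optimal boosting algorithm

The last inequality of Thm. 5 is the case $\rho=\rho(A)$ of the following theorem. The algorithm does not need to know $\rho$.

**Theorem 9** *Let $N_b(f,\epsilon)<\infty$. Suppose that each $\mathbf d\in\mathbb S^m$ with $f(\mathbf d)<\infty$ is answered by some $\mathbf a\in[-1,1]^m$ with $\langle\mathbf d,\mathbf a\rangle+f(\mathbf d)\ge\rho$. Then the algorithm of Fig. 1 makes at most $C\,N_b(f,\epsilon)$ calls, and outputs a convex combination $\theta$ of the answers with $M(\theta)\ge\rho-\epsilon$.*

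We first record a consequence for pruning. The method of [GLM19] prunes to $T$ hypotheses while changing each margin by $O(\sqrt{\log(2+m/T)/T})$, which gives the same guarantee for every relaxation. In fact, one pruned ensemble can give each relaxation its own rate.

**Corollary 10** *For every $A$, $\mathbf w\in\mathbb B_1^n$ and $T$, there is $\mathbf w'\in\mathbb B_1^n$ with at most $2CT$ non-zero entries such that*
$$M_f(A\mathbf w')\ge M_f(A\mathbf w)-\epsilon$$
*simultaneously for all pairs $(f,\epsilon)$ with $N_b(f,\epsilon)\le T$.*

**Proof:** Put $\theta^\circ=A\mathbf w$ and fix $\epsilon_0>0$. For each such pair with $\epsilon\ge\epsilon_0$, let
$$M_{f,\epsilon}(\theta)=(1-\epsilon_0/\epsilon)\,\mathbb E\theta+(\epsilon_0/\epsilon)M_f(\theta).$$
This satisfies Eq. (2) with $r=b$, the given $T$, and accuracy $\epsilon_0$. By Corollary 7, so does $M=\inf_{f,\epsilon}\big(M_{f,\epsilon}-M_{f,\epsilon}(\theta^\circ)\big)$, which is a relaxed margin after adding a constant.

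Every vertex $\mathbf v$ of the polytope $\{\mathbf v\in\mathbb B_1^n:\mathbb EA\mathbf v=\mathbb E\theta^\circ\}$ has at most two non-zero entries. Answer $\mathbf d$ by $A\mathbf v$, for a vertex with $\langle\mathbf d,A\mathbf v\rangle\ge\langle\mathbf d,\theta^\circ\rangle$. Thm. 9 then applies with $\rho=M(\theta^\circ)$. It yields a $2CT$-sparse $\mathbf w'$ in the polytope such that $M_{f,\epsilon}(A\mathbf w')\ge M_{f,\epsilon}(\theta^\circ)-\epsilon_0$ for all the pairs. The means cancel, which proves the claim for $\epsilon\ge\epsilon_0$. Finally, let $\epsilon_0\to0$ and use compactness of the set of $2CT$-sparse vectors in $\mathbb B_1^n$. ■

### 5.1 The structure of nearly worst distributions

Let $T$ be the least power of four with $T\ge N_b(f,\epsilon)$. Fix an integer $J\ge0$ with $4^J\le T$, and set
$$\eta=4^{-J}T\epsilon,\qquad\alpha=4200,\qquad p_j=16^{-4^j}.$$
We first show that a larger jitter is tolerated at the coarser accuracy $\eta$.

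**Lemma 11** *There is a symmetric random variable $Z$, with finitely many values and rational probabilities, such that $\Pr[Z\ge2^{j-J-1}]\ge p_j$ for $0\le j\le J$, and*
$$M(\theta+\alpha Z)\ge M(\theta)-\eta$$
*for every $\theta$ with entries in $[-1,1]$, where $Z$ is independent of $\theta$.*

**Proof:** Let $K=T/4^J$, and take $K$ independent copies of $\xi_T$. Start from $Z_0=0$. To obtain $Z_{k+1}$, add the next copy to $Z_k$ if $|Z_k|<1$, and add nothing otherwise. Put $Z=Z_K$.

We always have $|Z_k|\le2$, so $\theta+\alpha Z_k$ has entries in $[-b,b]$. By Eq. (2) and concavity, adding $\alpha\xi_T$ to it costs at most $\epsilon$. Averaging out the new copy on the event $|Z_k|\ge1$ costs nothing, by Lemma 2(b). The total cost is at most $K\epsilon=\eta$.

Let $X$ be the sum of all $K$ copies. Divide its $KT$ signs into $4^j$ equal groups and apply Lemma 14 to each group. This gives $\Pr[X\ge2^{j-J-1}]\ge p_j$. For $0<t\le1$, the event $|X|\ge t$ implies $|Z|\ge t$. Both variables are symmetric, so the bound passes to $Z$. ■

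For $\theta\in[-1,1]^m$, define the set of nearly worst distributions
$$D(\theta,\eta)=\{\mathbf d\in\mathbb S^m:\ f(\mathbf d)+\langle\mathbf d,\theta\rangle\le M(\theta)+\eta\}.$$
Partition $[-1,1]$ into $2^J$ intervals of equal length, and group the examples by the interval containing $\theta_i$. We call the non-empty groups *blocks*. The index $\iota$ ranges over triples $(B_\iota,j_\iota,\sigma_\iota)$ consisting of a block, a level in $\{0,\dots,J-1\}$ and a sign.

**Lemma 12** *Let $\mathbf d\in D(\theta,\eta)$. There are a vector $\mu$ that is constant on blocks, and vectors $\mathbf y_\iota\ge0$ supported on $B_\iota$, such that, with $s_\iota=\|\mathbf y_\iota\|_1$,*
$$\Big\|\mathbf d-\mu-\sum_\iota\sigma_\iota\mathbf y_\iota\Big\|_1\le\frac\eta{128},\qquad\|\mathbf y_\iota\|_\infty\le\frac{s_\iota}{p_{j_\iota+1}|B_\iota|},\qquad\sum_\iota2^{j_\iota}s_\iota\le\frac{2^J\eta}{128}.\tag{4}$$
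*Moreover, $\|\mathbf d-\mathbf u\|_1\le T\epsilon/64$.*

**Proof:** On each block, let $\mu$ be a median of $\mathbf d$. Slicing the positive and negative parts of $\mathbf d-\mu$ into level sets gives a finite sum
$$\mathbf d-\mu=\sum_l\sigma_lc_l\mathbf u_{U_l},\qquad c_l>0,\qquad\sum_lc_l=\|\mathbf d-\mu\|_1.$$
Here $U_l$ has the form $\{i\in B:d_i>t\}$ if $\sigma_l=1$, and $\{i\in B:d_i<t\}$ if $\sigma_l=-1$, for some block $B$. Its relative size $\pi_l=|U_l|/|B|$ is at most $\frac12$. Let $j_l$ be the largest $j\in\{1,\dots,J\}$ with $\pi_l\le p_j$, or $0$ if there is none.

Let $L(\pi)$ be the mean of the top $\pi$ fraction of $Z$. We claim that
$$L(\pi_l)\ge2^{j_l-J}/16.\tag{5}$$
If $\pi_l\le p_{j_l}$, this follows from Lemma 11. Otherwise $j_l=0$ and $\frac1{16}<\pi_l\le\frac12$. The top half of $Z$ is non-negative, so $\pi_lL(\pi_l)\ge2^{-J-1}/16$, and Eq. (5) again follows.

Next we use $\mathbf d$ to build a distribution that exploits the jitter. For a block $B$, list its elements in order of decreasing $d_i$. Match the $k$th element with the $k$th lowest of $|B|$ equal quantile slices of $Z$. This couples a uniform $i'\in B$ with $Z$.

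Draw $i$ uniformly from $[m]$, and then draw $(i',Z)$ from the coupling of the block of $i$. Then $Z$ is independent of $i$, and $i'$ is uniform on $[m]$. All probabilities are rational, so the experiment can be realized on a finite uniform space. On that space, the density $md_{i'}$ has the same law as $m\mathbf d$. The two densities agree after splitting and permuting examples, so the new distribution also has penalty $f(\mathbf d)$. Therefore
$$M(\theta)-\eta\le M(\theta+\alpha Z)\le f(\mathbf d)+\langle\mathbf d,\bar\theta\rangle+\alpha\langle\mathbf d,\zeta\rangle,\tag{6}$$
where $\bar\theta$ is the vector of block averages of $\theta$, and $\zeta_k=\mathbb E[Z\mid i'=k]$.

Both $\bar\theta-\theta$ and $\zeta$ sum to zero on every block, so both are orthogonal to $\mu$. The width of the intervals and the symmetry of $Z$ give, respectively,
$$\langle\mathbf d,\bar\theta-\theta\rangle\le2^{1-J}\sum_lc_l,\qquad\langle\mathbf d,\zeta\rangle=-\sum_lc_lL(\pi_l).$$
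Substitute these into Eq. (6), and use Eq. (5) and $\mathbf d\in D(\theta,\eta)$. We obtain
$$(\alpha/16-2)\sum_l2^{j_l}c_l\le2^{J+1}\eta,$$
and hence $\sum_l2^{j_l}c_l\le2^J\eta/128$.

Let $\mathbf y_\iota$ be the sum of the terms $c_l\mathbf u_{U_l}$ that have the block, level and sign of $\iota$. These terms satisfy $\pi_l>p_{j_\iota+1}$. The omitted terms have level $J$, so their total mass is at most $\eta/128$. This proves Eq. (4).

Finally, $\mathbf d$ also lies in $D(\theta,T\epsilon)$. The case $J=0$ of Eq. (4) gives a constant vector $\mu$ with $\|\mathbf d-\mu\|_1\le T\epsilon/128$. Since $\|\mu-\mathbf u\|_1=|\sum_i(\mu_i-d_i)|\le\|\mathbf d-\mu\|_1$, the last claim follows. ■

### 5.2 Cutting planes with a regularizer

The values of $\mu$ and the masses $s_\iota$ are few enough to be located by cutting planes. Once they are fixed, the vectors $\mathbf y_\iota$ can be controlled by entropy. We now give one potential that measures both kinds of progress.

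Let $P$ be a non-empty compact convex set in a Euclidean space. Let $x:P\to\mathbb R^k$ be affine, and let $H:P\to[0,V]$ be continuous and convex. We integrate against Lebesgue measure on the affine hull of $x(P)$, normalized so that $x(P)$ has measure one. For compact convex $Q\subseteq P$, define
$$\phi_Q(\omega)=\min\{H(z):z\in Q,\ x(z)=\omega\},\qquad\Phi(Q)=\int e^{-\phi_Q(\omega)}\,d\omega,$$
where an empty minimum is $\infty$. Let $z_Q(\omega)$ be a measurable choice of minimizer. The *center* of $Q$ is $\mathbb E\,z_Q(\omega)\in Q$, where $\omega$ has density $e^{-\phi_Q}/\Phi(Q)$. If $\Phi(Q)=0$, any point of $P$ serves as the center.

**Lemma 13** *Let $\delta>0$ and $W\ge1$. Let $\mathcal L$ be a family of affine functions, each varying by at most $W\delta$ on $P$. Assume that whenever $x(z)=x(z')$ and $|\ell(z)-\ell(z')|\ge\delta$ for some $\ell\in\mathcal L$,*
$$\tfrac12\big(H(z)+H(z')\big)\ge H\big(\tfrac{z+z'}2\big)+2.\tag{7}$$
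*Start from $Q_1=P$. Let $z_t$ be the center of $Q_t$, let $\ell_t\in\mathcal L$ be arbitrary, and put*
$$Q_{t+1}=Q_t\cap\{z:\ell_t(z)\le\ell_t(z_t)-\delta\}.$$
*If $\tau>4(V+k\log W)$, then every $z\in P$ satisfies $\ell_t(z)>\ell_t(z_t)-2\delta$ for some $t\le\tau$.*

**Proof:** We first show that $\Phi(Q_{t+1})\le e^{-1/4}\Phi(Q_t)$. Write $Q=Q_t$ and $h=\ell_t-\ell_t(z_t)$. We may assume that $\Phi(Q)>0$. Define
$$G(c)=\Phi(Q\cap\{h\ge c\})/\Phi(Q).$$
The function $\phi_{Q\cap\{h\ge c\}}(\omega)$ is jointly convex in $(\omega,c)$, being a partial minimum of a convex function over a convex set. Marginals of log-concave functions are log-concave [Pré73], so $G$ is log-concave.

Let $Y=h(z_Q(\omega))$, with $\omega$ as in the definition of the center. Then $\mathbb EY=0$. Also $G(c)\ge F(c):=\Pr[Y\ge c]$, because a minimum is unchanged if its minimizer survives the cut. Since $\Pr[F(Y)\le s]\le s$ for $s\in[0,1]$, Jensen's inequality gives
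$$\log G(0)\ge\mathbb E\log G(Y)\ge\mathbb E\log F(Y)\ge\int_0^1\log s\,ds=-1.$$
Thus $Q^+=Q\cap\{h\ge0\}$ satisfies $\Phi(Q^+)\ge\Phi(Q)/e$.

For each $\omega$, both $\phi_{Q^+}(\omega)$ and $\phi_{Q_{t+1}}(\omega)$ are at least $\phi_Q(\omega)$. One of them is at least $\phi_Q(\omega)+2$. This is clear if either is infinite. Otherwise it follows by applying Eq. (7) to the two minimizers, whose midpoint lies in $Q$. Integrating over $\omega$ gives
$$\Phi(Q_{t+1})\le(1+e^{-2})\Phi(Q)-\Phi(Q^+)\le(1+e^{-2}-e^{-1})\Phi(Q)\le e^{-1/4}\Phi(Q).$$
As $\Phi(P)\le1$, we conclude that $\Phi(Q_{\tau+1})\le e^{-\tau/4}$.

Now suppose that $z\in P$ has $\ell_t(z)\le\ell_t(z_t)-2\delta$ for all $t\le\tau$. Then $Q_{\tau+1}$ contains $z+(P-z)/W$. Hence $\Phi(Q_{\tau+1})\ge W^{-k}e^{-V}$, contradicting the choice of $\tau$. ■

### 5.3 The algorithm and its convergence

The algorithm runs in phases, each of which divides the error bound by four. Given $\theta$ and $J$, let $P$ consist of all tuples $z=(\mathbf d,v,\mu,(\mathbf y_\iota))$ such that $\mathbf d\in\mathbb S^m$,
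$$f(\mathbf d)+\langle\mathbf d,\theta\rangle\le v\le M(\theta)+\eta,$$
and $\mu,(\mathbf y_\iota)$ are as in Lemma 12, including Eq. (4). The set $P$ is non-empty and compact. It is convex because each $s_\iota$ is linear in $\mathbf y_\iota\ge0$. Define
$$x(z)=(v,\mu,(s_\iota)),\qquad\ell_{\mathbf a}(z)=v+\langle\mathbf d,\mathbf a-\theta\rangle\quad\text{for }\mathbf a\in[-1,1]^m,$$
$$H(z)=\frac{128\cdot2^J}{\eta}\sum_\iota2^{-j_\iota}\sum_{i\in B_\iota}y_{\iota,i}\log\frac{|B_\iota|\,y_{\iota,i}}{s_\iota},$$
where terms with $y_{\iota,i}=0$ vanish. Counting one coordinate of $\mu$ per block, $x$ has at most $k_J=1+2^J(1+2J)$ coordinates. Let $\tau_J$ be the least integer exceeding $4\big(12\cdot4^J+k_J\log(9\cdot4^J)\big)$. Note that $\tau_J=O(4^J)$.

```
INPUT: relaxation f, accuracy ε
DEFINE: T = least power of four with T ≥ N_b(f, ε)
INITIALIZE: θ = the weak learner's answer to u
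FOR J = 0, ..., log_4(T) − 1
    η = 4^(−J) T ε
    Build P, x, H, ℓ from θ and J, and set Q = P
    FOR t = 1, ..., τ_J
        z_t = center of Q, with first component d_t
        a_t = the weak learner's answer to d_t
        Q = Q ∩ { z : ℓ_{a_t}(z) ≤ ℓ_{a_t}(z_t) − η/8 }
    θ = a maximizer of M over conv{θ, a_1, ..., a_{τ_J}}
OUTPUT: θ
```

Figure 1: A booster that makes $O(N_b(f,\epsilon))$ calls.

**Proof of Thm. 9:** We check the assumptions of Lemma 13 with $\delta=\eta/8$, $V=12\cdot4^J$ and $W=9\cdot4^J$.

*Range of $H$.* Each inner sum in $H$ is $s_\iota$ times the relative entropy of $\mathbf y_\iota/s_\iota$ with respect to $\mathbf u_{B_\iota}$. It is therefore non-negative, continuous and convex in $\mathbf y_\iota$. By Eq. (4), it is at most $s_\iota\log(1/p_{j_\iota+1})\le12\cdot4^{j_\iota}s_\iota$. The last part of Eq. (4) then gives $H\le V$.

*Variation of $\ell_{\mathbf a}$.* On $P$, the coordinate $v$ varies by at most $\eta$. By Lemma 12, $\mathbf d$ varies by at most $T\epsilon/32=4^J\eta/32$ in $\ell_1$. Since $\|\mathbf a-\theta\|_\infty\le2$, the function $\ell_{\mathbf a}$ varies by at most $\eta+4^J\eta/16\le W\delta$.

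*Eq. (7).* Suppose that $x(z)=x(z')$ and $|\ell_{\mathbf a}(z)-\ell_{\mathbf a}(z')|\ge\delta$. Then $\|\mathbf d-\mathbf d'\|_1\ge\eta/16$, and Eq. (4) gives $\sum_\iota\|\mathbf y_\iota-\mathbf y'_\iota\|_1\ge\eta/32$. Relative entropy is 1-strongly convex with respect to $\ell_1$ on the simplex. Together with the Cauchy–Schwarz inequality, this yields
$$\begin{aligned}\frac{H(z)+H(z')}2-H\Big(\frac{z+z'}2\Big)&\ge\frac{128\cdot2^J}\eta\sum_{\iota:\,s_\iota>0}\frac{\|\mathbf y_\iota-\mathbf y'_\iota\|_1^2}{8\cdot2^{j_\iota}s_\iota}\\&\ge\frac{128\cdot2^J}\eta\cdot\frac{(\eta/32)^2}{8\cdot2^J\eta/128}=2.\end{aligned}$$

We now show by induction that $M(\theta)\ge\rho-4^{-J}T\epsilon$ after $J$ phases. The initial answer has $\langle\mathbf u,\theta\rangle\ge\rho$. Let $\mathbf d$ attain $M(\theta)$. By $f\ge0$ and Lemma 12,
$$M(\theta)\ge\langle\mathbf d,\theta\rangle\ge\rho-T\epsilon/64.$$

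Next suppose that $M(\theta)\ge\rho-\eta$ at the start of a phase. Each $z_t$ lies in $P$, so $f(\mathbf d_t)<\infty$ and
$$\ell_{\mathbf a_t}(z_t)\ge f(\mathbf d_t)+\langle\mathbf d_t,\mathbf a_t\rangle\ge\rho.$$
Take any $\mathbf d\in\mathbb S^m$. If $\mathbf d\notin D(\theta,\eta)$, then $f(\mathbf d)+\langle\mathbf d,\theta\rangle>\rho$. Otherwise, Lemma 12 extends $\mathbf d$ to a point $z\in P$ with $v=f(\mathbf d)+\langle\mathbf d,\theta\rangle$. Lemma 13 then gives some $t\le\tau_J$ with
$$f(\mathbf d)+\langle\mathbf d,\mathbf a_t\rangle=\ell_{\mathbf a_t}(z)>\rho-\eta/4.$$
By Eq. (1), some convex combination of $\theta,\mathbf a_1,\dots,\mathbf a_{\tau_J}$ has relaxed margin at least $\rho-\eta/4$. This completes the induction.

After $\log_4T$ phases we have $M(\theta)\ge\rho-\epsilon$. The number of calls is $1+\sum_{J<\log_4T}\tau_J=O(T)$, and $T\le4N_b(f,\epsilon)$. ■

## 6 Discussion

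The cost of a symmetric relaxation is governed by its response to jitter, and boosting attains the sparsity that this response allows. Three questions remain. First, Thm. 5 takes the worst case over sample sizes. At a fixed $m$, discrepancy arguments can give sparser ensembles [GLM19], and we have not determined this effect for general penalties. Second, the two ends of the theorem differ by the rescaling in Eq. (3). This changes only constants in the examples of Sec. 4, but it can matter for a penalty that becomes active only at large margins. Third, each center is an average under a log-concave density in dimension $O(\sqrt T\log T)$. It would be valuable to reach the same number of rounds with a step as cheap as that of [SSS08].

## A Technical lemmas

**Proof of Lemma 2:** Concavity, monotonicity, the two identities and permutation invariance follow from Definition 1. Suppose that $\theta$ is replicated. By convexity and symmetry of $f$, a minimizing $\mathbf d$ may be averaged over the copies of each example, so $M$ is unchanged. Two vectors with the same law agree after replication and permutation. This proves (a).

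The vector in (b) is the average of all rearrangements of $\theta$ within the cells. Hence (b) follows from (a).

For (c), put $f(\mathbf d)=\sup_\theta\big(M(\theta)-\langle\mathbf d,\theta\rangle\big)$. This function is closed, convex, non-negative and permutation invariant. It is infinite off the simplex, because $M$ is monotone and commutes with adding constants. By (b), $M(\theta)\le\mathbb E\theta$, so $f(\mathbf u)=0$. When $\mathbf d$ is split, (b) lets us restrict the supremum to vectors that are constant on copies, so $f$ is unchanged. Biconjugation recovers $M$ from $f$. ■

**Lemma 14** *For every integer $k\ge1$, $\Pr[\xi_k\ge1/(2\sqrt k)]\ge1/16$.*

**Proof:** We have $\mathbb E\xi_k^2=1/k$ and $\mathbb E\xi_k^4\le3/k^2$. The Paley–Zygmund inequality gives $\Pr[\xi_k^2\ge1/(4k)]\ge3/16$, and $\xi_k$ is symmetric. ■

## References

[DGDS97] M. Donahue, L. Gurvits, C. Darken, and E. Sontag. Rates of convex approximation in non-Hilbert spaces. *Constructive Approximation*, 1997.

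[FG26] I. Fomin and A. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.

[FS02] H. Föllmer and A. Schied. Convex measures of risk and trading constraints. *Finance and Stochastics*, 2002.

[GLM19] A. Grønlund, K. G. Larsen, and A. Mathiasen. Optimal minimal margin maximization with boosting. In *ICML*, 2019.

[Grü60] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 1960.

[Jag13] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[KY99] P. Klein and N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. In *IPCO*, 1999.

[Lan13] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. Preprint, 2013.

[Lev65] A. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 1965.

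[MHT22] R. Mitsuboshi, K. Hatano, and E. Takimoto. Boosting as Frank–Wolfe. arXiv:2209.10831, 2022.

[MPVW17] V. Mirrokni, R. Paes Leme, A. Vladu, and S. Wong. Tight bounds for approximate Carathéodory and beyond. In *ICML*, 2017.

[NBC+21] J. Negrea, B. Bilodeau, N. Campolongo, F. Orabona, and D. Roy. Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. In *NeurIPS*, 2021.

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

[Pré73] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.

[RN23] A. Rodomanov and Y. Nesterov. Subgradient ellipsoid method for nonsmooth convex problems. *Mathematical Programming*, 2023.

[SSS08] S. Shalev-Shwartz and Y. Singer. On the equivalence of weak learnability and linear separability: New relaxations and efficient boosting algorithms. In *COLT*, 2008.

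[VDJF23] M.-L. Vladarean, N. Doikov, M. Jaggi, and N. Flammarion. Linearization algorithms for fully composite optimization. In *COLT*, 2023.

[WGV08] M. Warmuth, K. Glocer, and S. V. N. Vishwanathan. Entropy regularized LPBoost. In *ALT*, 2008.

[Zha03] T. Zhang. Sequential greedy approximation for certain convex optimization problems. *IEEE Transactions on Information Theory*, 2003.
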